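# Which Preferences Can a Multi-objective Contextual Bandit Learn?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tekin and Turğay showed that a contextual bandit learner can keep up with a lexicographic oracle in each of two objectives, and asked for an extension to more objectives. We study this question for all preference orders over reward vectors. Consider $m\ge3$ objectives, $K$ arms and $\alpha$-Hölder expected rewards on $[0,1]^d$. Among all learnable preferences in which one objective dominates up to a tolerance $\lambda$, the smallest minimax regret is
$$\tilde\Theta\Big(T\min\Big\{1,\sqrt{m/\lambda}\,(K/T)^{\alpha/(4\alpha+2d)}\Big\}\Big).$$
The case $\lambda=1$ covers every learnable preference, and without contexts its exponent is $3/4$. With two objectives, a smaller exponent is possible exactly for the non-compensatory preferences, which include the lexicographic and max-min orders. We also determine the regret of every quasi-concave utility with bounded trade-off rates. Finally, with at least three arms, the two-objective lexicographic oracles are the only learnable oracles that select a single Pareto optimal arm.

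**Index Terms.** Contextual MAB, multi-objective MAB, dominant objective, multi-dimensional regret, minimax lower bounds.

## I. Introduction

Many sequential decisions affect several quantities at once, such as throughput and reliability, or the benefits received by different groups of users. A designer states how reward vectors should be ranked, and an oracle that knows the expected rewards acts on this ranking. A strong guarantee for a learner is that it earns almost as much as the oracle *in every objective*.

Tekin and Turğay [1] obtained this guarantee for the contextual multi-armed bandit (MAB) with two objectives, one of which dominates the other. Their algorithm MOC-MAB has regret $\tilde O(T^{(2\alpha+d)/(3\alpha+d)})$ in both. They left the case of more objectives open.

The literal extension fails for a simple reason. Take two arms with expected rewards close to $(\frac12,1,0)$ and $(\frac12,0,1)$. An undetectable difference in the first objective decides which of the other two the oracle collects. The substantial question is therefore which rankings can be learned, how quickly, and how much priority one objective can keep. Answering it requires lower bounds that hold for all rankings, including those that have no utility representation.

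Let $\varepsilon_T=(K/T)^{\alpha/(2\alpha+d)}$, which is the usual per-round regret with one objective (cf. [10]). We prove four results.

1. **Three or more objectives (Theorem 1).** The best per-round regret over all learnable preferences is $\min\{1,\sqrt{m\varepsilon_T}\}$, up to logarithmic factors. Requiring dominance up to a tolerance $\lambda$ replaces $m$ by $m/\lambda$. The result is sharp in $T$, $K$, $m$ and $\lambda$ simultaneously. In particular, no preference on three objectives admits the rate of MOC-MAB.
2. **Two objectives (Theorem 2).** The rate of MOC-MAB is attainable exactly for the non-compensatory preferences. Every other preference costs at least $\sqrt{\varepsilon_T}$ per round, up to logarithmic factors.
3. **A given utility (Theorem 3).** The regret is determined by the length of the longest segment on which the utility is almost constant.
4. **Single-arm oracles (Theorem 4).** If the oracle must select one Pareto optimal arm out of at least three, then the problem of [1] is the only learnable one.

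The main lower bound has three steps. Learnability forces the preference to be convex. A convex indifference surface cannot be strongly curved everywhere, so it contains an almost flat piece. On that piece, a perturbation too small to detect moves the oracle's choice by roughly the square root of its size.

Section II reviews related work and Section III describes the problem. Section IV gives the algorithm, and Section V proves the first two results. Section VI proves the other two, and Section VII concludes.

## II. Related Work

Table I compares guarantees that hold in every objective.

**Table I. Regret in every objective, omitting logarithmic factors and dependence on $K$.**

| Work | Objectives | Oracle | Regret |
|---|---|---|---|
| [1] | 2 | Lexicographic | At most $T^{(2\alpha+d)/(3\alpha+d)}$ |
| [3]–[5] | Any | Lexicographic, with a known bound on the trade-offs in the instance | Single-objective rate times a trade-off factor |
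| Theorem 1 | $m\ge3$ | Best learnable $\lambda$-dominant preference | $\min\{T,\sqrt{m/\lambda}\,T^{(3\alpha+2d)/(4\alpha+2d)}\}$, tight |
| Theorem 2 | 2 | Any compensatory preference | At least $T^{(3\alpha+2d)/(4\alpha+2d)}$ |

### A. The Lexicographic MAB

Hüyük and Tekin [2] give upper and lower bounds of order $T^{2/3}$ without contexts. Their upper bound charges an arm only in the first objective in which it is suboptimal, and they note that their analysis does not cover the regret in every objective. Xue et al. [3]–[5] bound the latter under an assumption that limits gains in later objectives by a known multiple of losses in earlier ones. We place no such restriction on the instance.

### B. Scalar Performance Measures

Other work measures performance by one number: the distance to the Pareto front [6], a concave utility [7], the generalized Gini index [8], or Nash welfare [9]. Such a guarantee allows the learner to divide the reward among the objectives differently from the oracle. The optimistic part of our algorithm combines the optimism of [7] with the context partition of [1], [10]. Our main contribution is the proof that no other algorithm and no other preference improve on it.

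### C. Proof Techniques

Our geometric lemma is an analogue, for monotone orders, of Nordlander's theorem that no norm is more uniformly convex than the Euclidean norm [11]. Its proof uses the perpendicular-move strategy from balancing games [12]. Priors with matching moments come from functional estimation [13], [14], and our use of Markov's inequality on a grid follows [15]. Theorem 4 is in the spirit of topological social choice [16].

## III. Problem Description

### A. System Model

There are $m\ge2$ objectives and $K$ arms, with $2\le K\le T$. In round $t$ the learner sees $x_t\in[0,1]^d$, selects an arm $a_t$, and observes $\mu_{a_t}(x_t)+\kappa_t$, where $\mu_a(x)\in[0,1]^m$. Each coordinate of $\kappa_t$ is 1-sub-Gaussian given the past and $a_t$. As in [1], the coordinates may be dependent. The context sequence is arbitrary but fixed, and $d=0$ means that there is no context.

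**Assumption 1.** For known $L>0$ and $0<\alpha\le1$, all $a,i,x,x'$ satisfy
$$|\mu^i_a(x)-\mu^i_a(x')|\le L\|x-x'\|_2^\alpha .$$

Inequalities between vectors, and the operations $\vee$ and $\wedge$, are coordinatewise. Two vectors are *incomparable* if neither is at least the other. We write $\mathbf 1$ for the all-ones vector, $o=\frac12\mathbf 1$, and $[y,z]$ for a line segment. Unless stated otherwise, $c,C>0$ depend only on $d,\alpha,L$.

### B. Oracles, Preferences and the Regret

A *profile* is a list $\mu=(\mu_1,\dots,\mu_K)$ of vectors in $[0,1]^m$. A *mixture* of $\mu$ is a point of their convex hull. An *oracle* $\phi$ assigns to each profile one of its mixtures. Following [1], let
$$\mathrm{Reg}^i(T)=\sum_{t=1}^T\big(\phi^i(\mu(x_t))-\mu^i_{a_t}(x_t)\big),\qquad R(T)=\inf_{\text{learner}}\ \sup_{\text{instance}}\ \max_i\ \mathrm E[\mathrm{Reg}^i(T)].$$
The learner knows $\phi$ and $T$. The oracle is *learnable* if $R(T)=o(T)$.

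**Definition 1.** A *preference* is a total order $\succeq$ on $[0,1]^m$ such that $y\ge z$ implies $y\succeq z$, and every polytope has a greatest element. Its oracle selects the greatest mixture. A preference is

- *convex* if every set $\{y:y\succeq z\}$ is convex;
- *$\lambda$-dominant* if $y^1>z^1+\lambda$ implies $y\succ z$;
- *compensatory* if there are $y,z,w$ with $y\succ w$, $z\succ w$ and $w^i>\min\{y^i,z^i\}$ for all $i$.

Every preference is 1-dominant. Compensation means that $y$ and $z$ both beat $w$, although in each objective one of them falls below $w$.

### C. Examples

The lexicographic order is 0-dominant and non-compensatory, and for $m=2$ its oracle is that of [1].

Every continuous nondecreasing utility defines a preference when ties are broken lexicographically. The max-min utility $\min_i y^i$ gives a non-compensatory preference. The utility
$$U_\lambda(y)=y^1+\frac{\lambda}{m}\sum_{i=1}^m\log(1+y^i)\tag{1}$$
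gives a $\lambda$-dominant one. It adds a small proportional fairness term to the dominant objective, and it will turn out to be optimal.

## IV. The Learning Algorithm

PREF-MAB estimates the rewards separately in each cube of a uniform partition. Its optimistic mode applies the oracle to upper confidence bounds. Its cautious mode explores first and then protects against all plausible choices of the oracle.

For a profile $\hat\mu$, a radius $r$ and a distribution $p$ over arms, define the worst-case shortfall
$$W(p,\hat\mu,r)=\sup_{\|\nu-\hat\mu\|_\infty\le r}\ \max_i\Big(\phi^i(\nu)-\sum_a p_a\nu_a^i\Big)_+ ,$$
where $\nu$ ranges over profiles. Let $V(r)=\sup_{\hat\mu}\min_pW(p,\hat\mu,r)$ and $A=2\log(2mKT^3)$.

**Algorithm 1: PREF-MAB**

Set $b=\lceil(T/K)^{1/(2\alpha+d)}\rceil$ in optimistic mode and $b=\lceil(T/K)^{1/(3\alpha+d)}\rceil$ in cautious mode. Divide the context set into $b^d$ equal cubes. In each round:

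1. Let $N_a$ count the earlier pulls of arm $a$ in the current cube. Let $\hat\mu_a$ be their mean (zero if $N_a=0$), clipped to $[0,1]^m$ and rounded to multiples of $1/T$.
2. Set $r_a=\min\{1,\sqrt{A/N_a}+Ld^{\alpha/2}b^{-\alpha}+1/T\}$.
3. *Optimistic mode:* set $g_a=(\hat\mu_a+r_a\mathbf 1)\wedge\mathbf 1$, and choose $p$ with $\sum_ap_ag_a=\phi(g)$.
4. *Cautious mode:* if some $N_a<b^{2\alpha}$, put all the mass of $p$ on such an arm. Otherwise choose $p$ to minimize $W(p,\hat\mu,\max_ar_a)$.
5. Draw $a_t$ from $p$.

**Remark 1.** Rounding makes the algorithm measurable for every oracle. For the utility (1), step 3 is a concave maximization over the probability simplex.

## V. Regret Analysis

We first bound the estimation error. Write $\bar r_t=\sum_ap_ar_a$ for round $t$, and $\varepsilon_T'=(K/T)^{\alpha/(3\alpha+d)}$.

**Lemma 1.** With probability at least $1-1/T$, we have $\|\hat\mu_a-\mu_a(x_t)\|_\infty\le r_a$ for all arms and rounds. In optimistic mode,
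$$\mathrm E\sum_t\bar r_t\le CT\varepsilon_T\sqrt{\log(mT)}.\tag{2}$$
In cautious mode,
$$\max_i\mathrm E[\mathrm{Reg}^i(T)]\le CT\varepsilon'_T+T\,V\big(C\varepsilon_T'\sqrt{\log(mT)}\big).\tag{3}$$

*Proof.* Fix a visited cube, an arm, an objective and a count $n$. By the martingale Chernoff bound, the probability that $n$ pulls occur and their average noise exceeds $\sqrt{A/n}$ in absolute value is at most $2e^{-A/2}$. There are at most $mKT^2$ such choices. The other terms of $r_a$ cover rounding and variation within a cube. This proves the first claim.

Next,
$$\mathrm E\sum_t\bar r_t=\mathrm E\sum_tr_{a_t}\le Kb^d+2\sqrt{AKb^dT}+TLd^{\alpha/2}b^{-\alpha}+1.$$
In optimistic mode $Kb^d\le2^dT\varepsilon_T^2$ and $b^{-\alpha}\le\varepsilon_T$, which gives (2).

In cautious mode at most $Kb^d\lceil b^{2\alpha}\rceil\le CT\varepsilon_T'$ rounds are forced. In the others, $\max_ar_a\le C\varepsilon'_T\sqrt{\log(mT)}$. The failure event contributes at most 1, which gives (3). ∎

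The next lemma characterizes learnability. Let $\bar\phi^i(\mu)=\lim_{r\downarrow0}\sup_{\|\nu-\mu\|_\infty\le r}\phi^i(\nu)$.

**Lemma 2.** An oracle is learnable if and only if every profile $\mu$ has a mixture $w\ge\bar\phi(\mu)$. If it is not learnable, then $R(T)\ge c_\phi T$ for some $c_\phi>0$ and all $T$.

*Proof.* Fix a learner and $T$. Consider instances with a constant profile $\nu$ and independent standard Gaussian noise. The learner's expected average reward $w(\nu)$ is a mixture of $\nu$. It is continuous in $\nu$, because the law of the observations is continuous in total variation. The learner's worst-case regret is therefore at least $T\max_i(\bar\phi^i(\mu)-w^i(\mu))$ for every $\mu$. If the condition fails at $\mu$, compactness of the set of mixtures bounds this below by $c_\phi T$.

Conversely, suppose the condition holds. Let $r_n\to0$ and $\hat\mu_n\to\mu$. Choose $p$ with $\sum_ap_a\mu_a\ge\bar\phi(\mu)$. Then $W(p,\hat\mu_n,r_n)\to0$. Since the set of profiles is compact, $V(r)\to0$ as $r\to0$. Now apply (3). ∎

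We will use the following consequence.

**(L)** If a learnable oracle's choices tend to $y$ and to $z$ along two sequences of profiles converging to $\mu$, then some mixture of $\mu$ is at least $y\vee z$.

**Lemma 3.** Every learnable preference is convex.

*Proof.* Otherwise some $w\in[y,z]$ satisfies $w\prec y$ and $w\prec z$. By monotonicity, $y$ and $z$ are incomparable, and hence so are any two distinct points of $[y,z]$.

For $q\in[w,z]$, let $\psi(q)$ be the greatest point of $[y,q]$. This is the oracle's choice when one arm has mean $q$ and the others have mean $y$. No point of $[y,z]$ is at least two distinct points of $[y,z]$, so (L) shows that $\psi$ is continuous.

After exchanging $y$ and $z$ if necessary, $\psi(z)\in[w,z]$. Since $\psi(w)\in[y,w]$, some $q$ has $\psi(q)=w$. This contradicts $y\succ w$. ∎

We now define the flat pieces on which the oracle is sensitive.

**Definition 2.** A pair $(y,z)$ is an *$(\ell,\eta)$-flat* if

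- $\max_i(y^i-z^i)\ge\ell$ and $\max_i(z^i-y^i)\ge\ell$; and
- both $y+\eta\mathbf 1$ and $z+\eta\mathbf 1$ are strictly preferred to every point of $[y,z]$.

We need two facts about a convex function $g$ and its second difference $\Delta=g(t+s)+g(t-s)-2g(t)$.

**(F1)** On $[t-s,t+s]$, the function lies at most $\Delta$ below its chord. Indeed, the gap is concave, vanishes at both ends, and equals $\Delta/2$ at the midpoint.

**(F2)** If $g$ has slopes in $[-S,S]$ on an interval of length $I\ge2s$, then some subinterval of length $2s$ has $\Delta\le8Ss^2/I$. Indeed, there are at least $I/(4s)$ non-overlapping subintervals, and their values of $\Delta/s$ sum to at most $2S$.

**Lemma 4.** There is an absolute constant $c_1>0$ with the following property. Let $m\ge3$, $0<\lambda\le1$ and $0<\eta\le1/8$. Every convex $\lambda$-dominant preference has an $(\ell,\eta)$-flat in $[\frac18,\frac78]^m$ with
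$$\ell=c_1\min\{1,\sqrt{m\eta/\lambda}\}.$$

*Proof.* Let $B=\{y:y\succeq o\}$. For $\|v\|_\infty\le1/8$, put
$$f(v)=\inf\{t\in[-\tfrac14,\tfrac14]:o+v+t\mathbf 1\in B\}.$$
The function $f$ is convex. Points above its graph belong to $B$, and points below it do not. Monotonicity gives $|f(v)|\le\|v\|_\infty$. Dominance gives $|f(v)|\le\lambda$ whenever $v^1=0$.

Set $s=c_2\min\{1,\sqrt{m\eta/\lambda}\}$ for a small absolute constant $c_2\le1/16$. We will find $v$ and $e$ such that $e$ has at most three nonzero coordinates, $\sum_ie^i=0$, $\|e\|_2=s$, and
$$f(v+e)+f(v-e)-2f(v)\le\eta/3,\qquad|f(v+e)-f(v-e)|\le s/2.\tag{4}$$

*A walk.* Take $k$ disjoint triples of objectives, and let $H$ bound $|f|$ on vectors supported on them. Start at $v=0$, and make $N=\lfloor(8s)^{-2}\rfloor\ge1/(128s^2)$ steps in each triple.

The zero-sum vectors supported on a triple form a plane. We can therefore choose in it a vector $e$ of length $s$ orthogonal to $v$. Move to whichever of $v\pm e$ has the larger value of $f$. After $j$ steps in a triple, the component of $v$ in that triple has length $s\sqrt j\le1/8$, whichever signs were chosen. Thus both candidates always lie in the domain of $f$.

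The total increase of $f$ is at most $H$, so some step increases it by at most $H/(kN)$. At that step, convexity gives $|f(v\pm e)-f(v)|\le H/(kN)$. Both left sides in (4) are then at most $256Hs^2/k$.

*Case $m\ge4$.* Use $k=\lfloor(m-1)/3\rfloor\ge m/6$ triples that avoid objective 1, and $H=\lambda$. The bound is at most $1536\lambda s^2/m$, which gives (4) for small $c_2$.

*Case $m=3$ and $\lambda\ge1/128$.* Use $k=1$ and $H=1/8\le16\lambda$. Again (4) holds for small $c_2$.

*Case $m=3$ and $\lambda<1/128$.* Consider $g(t)=f(t(0,1,-1)/\sqrt2)$ on $[-\frac18,\frac18]$. It is convex and $|g|\le\lambda$. Its slopes on $[-\frac1{16},\frac1{16}]$ are therefore at most $32\lambda\le1/4$ in absolute value. By (F2), some second difference is at most $2048\lambda s^2$, and (4) follows.

*The flat.* Define
$$y=o+v+e+\big(f(v+e)-\tfrac\eta2\big)\mathbf 1,\qquad z=o+v-e+\big(f(v-e)-\tfrac\eta2\big)\mathbf 1.$$
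These points lie in $[\frac18,\frac78]^m$. By (F1) and (4), the segment $[y,z]$ misses $B$, while $y+\eta\mathbf 1$ and $z+\eta\mathbf 1$ belong to $B$. Both $e$ and $-e$ have a coordinate of at least $s/\sqrt6$. Hence both $y-z$ and $z-y$ have a coordinate of at least $2s/\sqrt6-s/2\ge s/4$. Take $c_1=c_2/4$. ∎

The next lemma converts a flat into regret. Making each context hard separately would not suffice, because the regret is signed and errors at different contexts can cancel. We must hide the oracle's *total* reward.

Fix any $c_0\in(0,1]$ with $c_0^2(1+L^{-d/\alpha})\le1$, and set
$$D=\lceil\log_2(20e^6T)\rceil,\qquad\Lambda=50D^2,\qquad h=\frac{c_0\varepsilon_T}{\Lambda},\qquad\eta=\frac{h}{10\Lambda}.\tag{5}$$

**Lemma 5.** With the values in (5), if a preference has an $(\ell,\eta)$-flat in $[h,1-h]^m$, then $R(T)\ge T(\ell/20-h)$.

*Proof.* See Appendix A. ∎

We can now prove the main result.

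**Theorem 1.** Let $m\ge3$, $0<\lambda\le1$ and $T\ge K$.

(i) Every learnable $\lambda$-dominant preference satisfies
$$R(T)\ge cT\min\Big\{1,\ \sqrt{\frac m\lambda}\Big(\frac KT\Big)^{\frac{\alpha}{4\alpha+2d}}\frac1{\log^2T}\Big\}.$$

(ii) For the preference defined by $U_\lambda$, optimistic PREF-MAB satisfies
$$\max_i\mathrm E[\mathrm{Reg}^i(T)]\le CT\min\Big\{1,\ \sqrt{\frac m\lambda}\Big(\frac KT\Big)^{\frac{\alpha}{4\alpha+2d}}\log^{1/4}(mT)\Big\}.$$

*Proof.* (i) Lemmas 3 and 4 give a flat with $\eta=c_0\varepsilon_T/(10\Lambda^2)$ and $\ell\ge c_1\sqrt\eta$. Thus $h/\ell\le\sqrt{10c_0}/c_1$, which is at most $1/40$ for small $c_0$. Lemma 5 gives $R(T)\ge T\ell/40$. Substitute the value of $\ell$ and use $\Lambda=O(\log^2T)$.

(ii) Let $y_t=\phi(\mu(x_t))$ and $z_t=\sum_ap_a\mu_a(x_t)$. On the event of Lemma 1,
$$\mu_a(x_t)\le g_a\le\mu_a(x_t)+2r_a\mathbf 1 .$$
The utility is increasing and 2-Lipschitz in the maximum norm, so
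$$U_\lambda(y_t)\le U_\lambda(\phi(g))\le U_\lambda(z_t)+4\bar r_t.\tag{6}$$
Its Hessian is at most $-\lambda/(4m)$ times the identity. Since $y_t$ maximizes it over a convex set containing $z_t$,
$$U_\lambda(y_t)-U_\lambda(z_t)\ge\frac{\lambda}{8m}\|y_t-z_t\|_2^2.$$
By Cauchy–Schwarz,
$$\mathrm E[\mathrm{Reg}^i(T)]=\mathrm E\sum_t(y_t^i-z_t^i)\le1+\Big(\frac{32mT}{\lambda}\,\mathrm E\sum_t\bar r_t\Big)^{1/2}.$$
Apply (2) and the trivial bound $T$. ∎

The theorem determines how much of the dominance in [1] can be kept.

**Corollary 1.** Let $m\ge3$. No 0-dominant preference is learnable. If $m\varepsilon_T\le1$, then the infimum of $\max\{\lambda T,R(T)\}$ over all $\lambda$ and all learnable $\lambda$-dominant preferences is $\tilde\Theta(T(m\varepsilon_T)^{1/3})$.

*Proof.* For the first claim, let $\lambda\downarrow0$ in part (i). For the second, balance $\lambda$ against $\sqrt{m\varepsilon_T/\lambda}$ in both parts. ∎

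Here $\lambda T$ bounds what the oracle itself gives up in the dominant objective. Without contexts, the balanced rate is $T^{5/6}$.

**Remark 2.** The factor $\sqrt m$ in part (i) uses noise shared by all objectives, which the model of [1] permits. With independent Gaussian coordinates, the scalar observations in Appendix A have variance $1/m$. The proof then applies with $c_0$ depending on $m$, so the exponent of $T$ is unchanged.

The walk in Lemma 4 needs a plane of zero-sum directions. With two objectives there is only a line, and some preferences escape the bound. The next theorem identifies them.

**Theorem 2.** Let $m=2$ and fix $K$.

(i) Every non-compensatory preference satisfies
$$T^{2/3}/20\le R(T)\le CT(K/T)^{\alpha/(3\alpha+d)}\sqrt{\log T}.$$

(ii) Every compensatory preference satisfies $R(T)\ge c'T\sqrt{\varepsilon_T}/\log^2T$, where $c'>0$ may depend on the preference.

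*Proof.* See Appendix B. ∎

## VI. Extensions

### A. The Regret of a Given Utility

Let $U$ be quasi-concave on $[0,1]^m$. Assume that its trade-off rates are bounded, in the sense that for some $\beta\in(0,1]$,
$$\beta\|y-z\|_\infty\le U(y)-U(z)\le\|y-z\|_\infty\quad\text{whenever }y\ge z.\tag{7}$$
Then $U$ is 1-Lipschitz in the maximum norm. Let $\omega(\eta)$ be the largest length, in this norm, of a segment on which $U$ oscillates by at most $\eta$.

**Theorem 3.** For fixed $U$, $m\ge2$ and $K$, we have $R(T)=\tilde\Theta(T\omega(\varepsilon_T))$. Optimistic PREF-MAB attains this rate.

*Proof.* On a segment, $U$ is unimodal. If its oscillation is at most $\eta'$, then its total variation is at most $2\eta'$. One of $\lceil2\eta'/\eta\rceil$ equal subsegments therefore has oscillation at most $\eta$. In particular,
$$\omega(\eta')\le(1+2\eta'/\eta)\,\omega(\eta).$$

*Upper bound.* As in (6), $U(y_t)-U(z_t)\le2\bar r_t$ on the event of Lemma 1. On $[z_t,y_t]$, the utility is largest at $y_t$ and smallest at $z_t$. Thus
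$$\|y_t-z_t\|_\infty\le(1+4\bar r_t/\varepsilon_T)\,\omega(\varepsilon_T).$$
Sum over $t$ and apply (2). The failure event contributes at most $1\le T\varepsilon_T\le T\omega(\varepsilon_T)$.

*Lower bound.* Take a segment that attains $\omega(\varepsilon_T)$, and use the values in (5). The map $w\mapsto(1-2h)w+h\mathbf 1$ moves it into $[h,1-h]^m$. It keeps at least half its length, and its oscillation is at most $3\varepsilon_T$. Subdivision gives a segment $[y,z]$ with oscillation at most $\beta\eta/2$ and length $\ell'=\Omega(\omega(\varepsilon_T)/\Lambda^2)$.

By (7), adding $\eta\mathbf 1$ to either endpoint makes it better than the whole segment. Comparing both endpoints with $y\wedge z$ gives
$$\beta\|(y-z)_+\|_\infty\le\|(z-y)_+\|_\infty+\eta,$$
and the same holds with $y$ and $z$ exchanged. So $(y,z)$ is a $(\beta\ell'-\eta,\eta)$-flat.

It remains to check that $\eta$ and $h$ are negligible. By (7), the preference is compensatory: take incomparable vectors and a point slightly above their minimum. Lemma 2 and Theorems 1 and 2 therefore give $R(T)=\tilde\Omega(T\sqrt{\varepsilon_T})$. Together with the upper bound, this gives $\omega(\varepsilon_T)=\tilde\Omega(\sqrt{\varepsilon_T})$. Hence $\eta,h=o(\ell')$, and Lemma 5 completes the proof. ∎

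For fixed $K$ and $m$, call $\limsup_T\log R(T)/\log T$ the *exponent* of a preference.

**Corollary 2.** For $m\ge3$, the set of exponents of all preferences is exactly $\big[\frac{3\alpha+2d}{4\alpha+2d},1\big]$. For $m=2$ and $d=0$, it is exactly $\{\frac23\}\cup[\frac34,1]$.

*Proof.* Lemma 2 and Theorems 1 and 2 exclude all other values and give the value $2/3$. For real $k\ge2$, let
$$U(y)=\frac1{2m}\sum_i\Big(y^i-\frac1k\big|y^i-\tfrac12\big|^k\Big).$$
This utility is concave and satisfies (7). The inequality $\frac12(|a|^k+|b|^k)\ge|\frac{a+b}2|^k+|\frac{a-b}2|^k$ gives $\omega(\eta)=O(\eta^{1/k})$. Segments through $o$ in direction $(1,-1,0,\dots,0)$ attain this order. The exponent is therefore $1-\alpha/(k(2\alpha+d))$. The average $\frac1m\sum_iy^i$ has $\omega(0)>0$ and exponent 1. ∎

### B. Oracles That Select a Single Arm

The oracle of [1] never needs to mix arms. We now consider every oracle that returns the mean of one Pareto optimal arm. It need not come from a preference, and it may depend on the labels of the arms.

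**Theorem 4.** Let $K\ge3$. Such an oracle is learnable if and only if $m=2$ and it is lexicographic for one of the two orders of the objectives.

*Proof.* Sufficiency follows from [1] or Theorem 2. For necessity, suppose that the oracle is learnable.

For incomparable $y$ and $z$, call a profile a *$(y,z)$-profile* if some arm has mean $y$, some arm has mean $z$, and every mean is at most $y$ or at most $z$. The oracle then selects $y$ or $z$, and no mixture is at least $y\vee z$. Consider a continuous path of such profiles, along which $y$ and $z$ may also move continuously. If both choices occurred, some point of the path would be a limit of both, contradicting (L). So the choice cannot switch.

For fixed $y$ and $z$, these profiles form a path-connected set. To see this, hold one arm at $y$ and one at $z$, and scale the others to zero. A third arm can be scaled up to $y$ or $z$, after which the previous holder can be scaled to zero. With three or more arms, these moves connect all ordered pairs of holders. The choice therefore depends only on the unordered pair $\{y,z\}$.

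If $m\ge3$, take $y=o+e$ and $z=o-e$ for a small nonzero $e$ in the zero-sum plane of three objectives. Rotate $e$ through half a turn. The two vectors remain incomparable and exchange places, which is a contradiction.

Thus $m=2$. The pairs with $y^1>z^1$ and $y^2<z^2$ form a convex set. The oracle therefore always selects $y$ or always selects $z$ on such pairs. After renaming the objectives, assume that it selects $y$.

Now take any profile, and let $y$ be its lexicographically greatest mean. Suppose the oracle selects $z\ne y$. Call an arm *high* if its mean is not at most $y$. The convex hull $Q$ of the high means is a compact subset of $\{w:w^1<y^1,\ w^2>y^2\}$, and it contains $z$.

Move all high arms linearly to $z$. Along this path, the choice is $y$ or a point of $Q$. A mixture whose first coordinate reaches $y^1$ uses no high arm, so it is not at least $y\vee w$ for any $w\in Q$. By (L), the choice stays in $Q$. The path ends at a $(y,z)$-profile, where the choice is $y$. This is a contradiction. ∎

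## VII. Conclusion

With three or more objectives, the best per-round regret over all learnable preferences is the square root of the single-objective rate, multiplied by $\sqrt{m/\lambda}$. With two objectives, exactly the non-compensatory preferences have a smaller exponent. Among oracles that select one Pareto optimal arm out of at least three, only the dominant-objective oracle of Tekin and Turğay can be matched in every objective.

The rates are tight only up to logarithmic factors. For $d\ge1$, Theorem 2 separates the two classes of preferences but does not give the exact exponent of the non-compensatory class.

## Appendix A: Proof of Lemma 5

Put $J=K-1$ and $\delta=10\eta=h/\Lambda$. We may assume $\ell>0$.

**Step 1: Profiles.** Arm 1 has mean $z-9\eta\mathbf 1$. Each other arm $a$ has mean $y+(l_a-9\eta)\mathbf 1$, where $l_a\in[0,h]$ is its *lift*. Let $\sigma$ be the oracle's total weight on arms $2,\dots,K$. It is well defined because $y-z$ is not parallel to $\mathbf 1$.

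After exchanging $y$ and $z$ if necessary, $\sigma\le1/2$ when all lifts are zero. If the largest lift equals $\delta$, then $\sigma>0.9$. Indeed, $y+\eta\mathbf 1$ is then available, while every mixture with weight at most $0.9$ on these arms lies weakly below a point of $[y,z]$.

The noise is one standard Gaussian variable multiplied by $\mathbf 1$. Pulling an arm $a\ge2$ is thus equivalent to observing $N(l_a,1)$.

**Step 2: Contexts.** Choose $M\ge(L/h)^{d/\alpha}$ grid points with pairwise distances at least $(h/L)^{1/\alpha}$, taking $M=1$ if $d=0$. Arbitrary lifts at these points $q$ extend to functions satisfying Assumption 1 through
$$l_a(x)=\max_q\big(l_a(q)-L\|x-q\|_2^\alpha\big)_+ .$$
Present the points cyclically. Each appears at most $n=\lceil T/M\rceil$ times, and (5) gives
$$nh^2\le h^2+Th^{2+d/\alpha}L^{-d/\alpha}\le K/\Lambda^2\le J/\Lambda.\tag{8}$$

For $u\in[0,1]$, define a distribution of the lifts at one point:

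- If $J<\Lambda$, every lift equals $uh$.
- If $J\ge\Lambda$, each lift independently equals $\delta$ with probability $\pi=u\Lambda/J$, and is zero otherwise.

Let $G(u)\in[0,1]$ be the expectation of $\sigma$. In both cases Step 1 gives
$$G(1/\Lambda)-G(0)\ge0.4(1-e^{-1})>1/4.\tag{9}$$

**Step 3: Two priors.** No polynomial $P$ of degree at most $D$ is within $0.1$ of $G$ on the grid $\{0,1/\Lambda,\dots,1\}$. To see this, use Markov's inequality $\|P'\|\le2D^2\|P\|$ for the supremum norm on $[0,1]$. Such a polynomial would satisfy $\|P\|\le1.1+\|P\|/50$. It follows that $|P(1/\Lambda)-P(0)|\le\|P\|/25<0.05$, which contradicts (9).

By linear programming duality, there is a signed measure on the grid of total variation norm 1 that annihilates these polynomials and integrates $G$ to at least $0.1$. Its positive and negative parts each have mass $1/2$. Normalizing them gives probability measures $\nu_+$ and $\nu_-$ with equal moments up to order $D$ and
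$$\int G\,d\nu_+-\int G\,d\nu_-\ge0.2.\tag{10}$$
Under the prior with sign $\pm$, each point independently draws $u$ from $\nu_\pm$ and then draws its lifts.

**Step 4: The priors are indistinguishable.** Fix a learner, and let $X$ be the fraction of rounds in which it selects one of the arms $2,\dots,K$. Fix one context point and a choice of prior at each other point. Let $F(u)$ be the expectation of $X$ when the fixed point has parameter $u$. We claim that $F$ extends to an entire function with
$$|F(u)|\le e^6\quad\text{for all complex }|u|\le2.\tag{11}$$
Below, $\mathrm E_0$ denotes expectation with zero lifts at this point.

*Case $J<\Lambda$.* Generate in advance the $n$ observations of the common lift, and let $S$ be their sum. Then
$$F(u)=\mathrm E_0\big[X\exp(uhS-nu^2h^2/2)\big].$$
Its modulus is at most $\exp(nh^2(\operatorname{Im}u)^2/2)$, which is at most $e^2$ by (8).

*Case $J\ge\Lambda$.* Generate in advance the first $n_0=\lfloor h^{-2}\rfloor$ observations of each arm $a\ge2$ at this point. Let $Z_a$ be their likelihood ratio for lift $\delta$ against lift 0. These ratios are independent under $\mathrm E_0$. Pinsker's inequality gives
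$$\mathrm E_0|Z_a-1|\le\delta\sqrt{n_0}\le1/\Lambda .$$

Condition on these observations, on all remaining noise, on the lifts at other points, and on the learner's randomness. The bit $\xi_a=l_a/\delta$ now affects the interaction only if arm $a$ is pulled more than $n_0$ times at this point. Thus $X$ is computed by a decision tree that queries at most $k$ bits, where $k\le nh^2\le J/\Lambda$. Moreover,
$$F(u)=\mathrm E_0\sum_{\xi\in\{0,1\}^J}X(\xi)\prod_aw_a(\xi_a),\qquad w_a(0)=1-\pi,\quad w_a(1)=\pi Z_a .$$
This is a polynomial in $u$. For complex $\pi$, put $B_a=1+|\pi||Z_a-1|$. Then
$$|w_a(0)+w_a(1)|\le B_a,\qquad|w_a(0)|+|w_a(1)|\le(1+2|\pi|)B_a.$$
Use the second inequality at each query, and the first for each bit that is unqueried at a leaf. Induction on the depth of the tree bounds the modulus of the inner sum by $(1+2|\pi|)^k\prod_aB_a$. Since $|\pi|\le2\Lambda/J$,
$$|F(u)|\le\exp\big(2k|\pi|+J|\pi|/\Lambda\big)\le e^6.$$
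This proves (11).

By Cauchy's estimates, $F$ is within $e^62^{-D}$ of its Taylor polynomial of degree $D$ on $[0,1]$. Switching the prior at one point therefore changes $\mathrm E[X]$ by at most $2e^62^{-D}\le1/(10T)$. At most $T$ points are presented. Switching them one at a time gives
$$|\mathrm E_+X-\mathrm E_-X|\le0.1.\tag{12}$$

**Step 5: Regret.** Let $Y$ be the average of the oracle's weight $\sigma$ over the $T$ rounds. By (10) and (12),
$$\mathrm E_+[Y-X]-\mathrm E_-[Y-X]\ge0.1.$$
Some instance therefore has $|\mathrm E[Y-X]|\ge1/20$. In every instance,
$$\mathrm{Reg}^i(T)\ge T\big((Y-X)(y^i-z^i)-h\big).$$
The vector $y-z$ has one coordinate of at least $\ell$ and one of at most $-\ell$. Choosing the one with the appropriate sign proves the lemma. ∎

## Appendix B: Proof of Theorem 2

**Upper bound in (i).** By (3), it suffices to prove $V(r)\le5r$. Take profiles $\nu,\nu'$ within $r$ of $\hat\mu$, and let $y=\phi(\nu)$ and $z=\phi(\nu')$. We claim that
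$$y^1-z^1\le2r\quad\text{or}\quad z^2-y^2\le2r.\tag{13}$$
Otherwise $w=(y+z)/2-r\mathbf 1$ exceeds $y\wedge z$ in both coordinates, and it differs from $y$ and $z$. Since the profiles are within $2r$ of each other, each has a mixture that is at least $w$. Hence $y\succ w$ and $z\succ w$, so the preference would be compensatory.

Among the oracle's choices on this ball, take $y$ whose first coordinate is within $r$ of the supremum. Take $z$ similarly for the second coordinate. By (13), one of $y+3r\mathbf 1$ and $z+3r\mathbf 1$ is at least every choice on the ball. The weights that produce the corresponding vector lose at most $2r$ in any other profile of the ball. Thus $V(r)\le5r$.

**Lower bound in (i).** This is a two-point argument, as for the lexicographic order in [2]. By symmetry, assume $y=(\frac34,\frac14)\succ(\frac14,\frac34)$. Give arm 2 the mean $w=(\frac18+u,\frac12)$, where $0\le u\le\frac18$. Give all other arms the mean $(\frac18,\frac34)$, and use independent standard Gaussian noise.

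For $u=0$, the oracle selects $(\frac18,\frac34)$. For $u>0$, every mixture is at most $(\frac14,\frac34)$, so $y\succ w$. Also, $w$ exceeds $y\wedge z$ in both coordinates for every mixture $z\ne w$. Since the preference is non-compensatory, $w\succeq z$, and the oracle selects arm 2.

Let $N$ count the pulls of arm 2. If $\mathrm E_0N\ge T^{2/3}/2$, then the regret in objective 2 at $u=0$ is at least $T^{2/3}/8$. Otherwise take $u=T^{-1/3}/8$. Pinsker's inequality gives
$$\mathrm E_uN\le\mathrm E_0N+\tfrac12Tu\sqrt{\mathrm E_0N}\le\tfrac9{16}T.$$
The regret in objective 1 is then at least $7uT/16\ge T^{2/3}/20$.

**Part (ii).** By Lemmas 2 and 3, we may assume that the preference is convex. Take $y,z,w$ that witness compensation. Neither $y$ nor $z$ is at most $w$. After exchanging $y$ and $z$ if necessary,
$$y^1<w^1<z^1,\qquad z^2<w^2<y^2.$$
Let $B$ consist of the vectors that are at least as good as the worse of $y$ and $z$. Define $g(t)=\inf\{t':(t,t')\in B\}$ on $[y^1,z^1]$. This function is convex, and $g(w^1)\ge w^2>z^2\ge g(z^1)$.

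Fix a closed interval of positive length inside $(y^1,w^1)$. On it, the slopes of $g$ lie in $[-S,-S']$ for some $S\ge S'>0$, and the graph lies in the open square. Let $\eta$ be small. By (F2), there are $t$ and $s=c''\sqrt\eta$ with second difference at most $\eta/3$, where $c''>0$ depends on the preference. By (F1), the points
$$\big(t\pm s,\ g(t\pm s)-\eta/2\big)$$
form a $(2s\min\{1,S'\},\eta)$-flat.

Choose $c_0$ in (5) small enough that this flat lies in $[h,1-h]^2$ and $h\le\ell/40$. Lemma 5 then gives the claim. ∎
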